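# On Bandwidth Choice for Rounded Spatial Data after Trend Removal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lattice data are recorded to a finite unit $\Delta$, and their trend is usually removed before a density is estimated. Rounding creates ties, which ruin least squares cross-validation (CV) once $\Delta$ exceeds order $1/n$, where $n$ is the number of sites. Subtracting a fitted trend breaks the ties. We ask how much rounding CV can then tolerate. We consider the Gaussian kernel, a rapidly mixing field with a smooth density, an accurately fitted trend, and $n^{-2}\le\Delta\le n^{-1/5}/\log n$. In this range rounding does not change the best attainable error to first order, and the behaviour of CV is decided by exponential sums of the fitted trend. For a smooth trend with a single nondegenerate critical point, regular at the boundary, on a lattice of dimension $N\le3$, there is a sharp transition at an explicit multiple of $n^{-1/(N+1)}$. Below it CV is asymptotically optimal, and above it the efficiency tends to zero. This holds when the search stops slightly above the lattice mesh. For generic planar trends fitted by least squares, with a nugget effect and $\Delta\le n^{-1/4-\epsilon}$, it holds for the search over all positive bandwidths.

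**Keywords:** Cross-validation; kernel density estimation; rounded data; spatial lattice data; spatial trend; stationary phase.

## 1 Introduction

Least squares cross-validation is asymptotically optimal for kernel density estimation with independent data (Hall 1983; Stone 1984) and with mixing time series (Hart and Vieu 1990). Jiang et al. (2020) developed the theory for stationary fields on a lattice. For non-stationary data they recommend fitting a trend and applying CV to the residuals, and they analyse soil measurements in this way. Their theory concerns continuous observations. Laboratory readings and remotely sensed images, however, are recorded on a discrete scale.

Without a trend, the effect of rounding is well understood. The estimator itself tolerates a good deal of it (Hall 1982; Scott and Sheather 1985), but CV does not. When the number of tied pairs exceeds a certain multiple of $n$, the criterion tends to $-\infty$ as the bandwidth tends to zero (Silverman 1986, Section 3.4.3; Chiu 1991). The critical rounding unit is therefore of order $1/n$. Żychaluk and Patil (2008) and Jang and Loh (2010) gave remedies, and Thornton (2026) treats heaped data in the frequency domain.

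Trend removal changes the problem, because the residuals typically have no ties. The trend is added before rounding and subtracted afterwards, so it acts like the subtractive dither of signal processing (Gray and Stockham 1993). It is, however, smooth and deterministic. *Does removing the trend protect CV against rounding, and up to what unit?* We know of no earlier treatment of this question.

The paper makes three contributions.

First, we expand the CV criterion uniformly in the bandwidth. Rounding enters through one explicit functional of the fitted trend, which gives a criterion for optimality or failure.

Second, we evaluate this functional for smooth trends. The protection is weakest where the trend is flat, so the critical points decide the outcome. With one nondegenerate critical point and a search stopped slightly above the mesh, the critical unit is an explicit multiple of $n^{-1/(N+1)}$ for $N\le3$. The classical order $1/n$ is formally the case $N=0$. In the plane, the error of the selected estimate jumps from order $n^{-4/5}$ to order $n^{-2/3}$ as the threshold is crossed.

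Third, we remove the lower limit on the search for generic planar trends. Very small bandwidths detect arithmetic coincidences among the trend values at the lattice points. We show that, under a nugget effect and for $\Delta\le n^{-1/4-\epsilon}$, the estimation error of a least squares trend suppresses these coincidences.

We treat the fixed-bandwidth Gaussian estimator, which also serves as the pilot for the adaptive estimator of Jiang et al. (2020). The field must mix faster than any power, and the trend must be estimated with error $o(n^{-2/5})$ within a class of moderate complexity. Appendix A states the conditions in full.

Section 2 introduces the model and Section 3 gives the results. Sections 4 and 5 discuss their scope and numerical size. The proofs are in Appendix B.

## 2 Density estimation from rounded residuals: Basic principles

Let $\{X_i,\ i\in\mathbb Z^N\}$ be a real stationary field with marginal density $f$. The sites form the rectangle $\mathcal I=\prod_{k=1}^N\{1,\dots,n_k\}$. Put
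$$n=\prod_k n_k,\qquad m=\min_k n_k,\qquad s_i=(i_1/n_1,\dots,i_N/n_N).$$
We let $n\to\infty$ with $\max_k n_k\le Cm$. For a trend $g$ on $[0,1]^N$ and a unit $\Delta=\Delta_n$, we observe
$$Y_i=\text{the multiple of }\Delta\text{ nearest to }g(s_i)+X_i .$$
Given a fitted trend $\hat g$, the residuals are $Z_i=Y_i-\hat g(s_i)$. With $K$ the standard normal density and $K_h=K(\cdot/h)/h$, define
$$\hat f_h(x)=\frac1n\sum_iK_h(x-Z_i),\qquad CV(h)=\|\hat f_h\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(Z_i-Z_j),$$
where $\|\cdot\|$ is the $L^2$ norm. Let $ISE(h)=\|\hat f_h-f\|^2$ and $R(f)=\|f\|^2$. The usual risk approximation for the unobserved $X_i$ is
$$M(h)=B(h)+V(h),\qquad B(h)=\|K_h*f-f\|^2,\qquad V(h)=\frac1{2\sqrt\pi\,nh}.$$
Its minimum $M^*$ has order $n^{-4/5}$.

Every residual satisfies $Z_i\equiv-\hat g(s_i)\pmod\Delta$. Unless the fitted values are equidistributed modulo $\Delta$, the estimate therefore carries a ripple of period $\Delta$. To measure it, write $\mathbf e(x)=e^{2\pi\iota x}$ with $\iota^2=-1$, and set
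$$S(\lambda)=\frac1n\sum_i\mathbf e\{\lambda\hat g(s_i)\},\qquad A(h)=2R(f)\sum_{k\ge1}e^{-(2\pi kh/\Delta)^2}|S(k/\Delta)|^2 .$$
We also need
$$G(h)=2A(h/\sqrt2)-A(h)=2R(f)\sum_{k\ge1}u(2\pi kh/\Delta)\,|S(k/\Delta)|^2,\qquad u(x)=2e^{-x^2/2}-e^{-x^2}.$$
Note that $A(h)\le A(h/\sqrt2)\le G(h)$, and that $u$ decreases from $u(0)=1$ to $0$.

We say that a selector $\hat h$ is **optimal** if $ISE(\hat h)/\inf_{h>0}ISE(h)\to1$ in probability. We say that it **fails** if this ratio tends to infinity in probability.

## 3 Spatial cross-validation bandwidth choice under rounding

### 3.1 Cross-validation with a general trend

The first theorem shows that the ripple adds to the loss, whereas CV counts it as a gain.

**Theorem 3.1.** *Under assumptions (D), (M), (R) and (T1) of Appendix A, there is a random variable $T=-R(f)+o_P(1)$, not depending on $h$, such that uniformly over $h\ge n^{-2}$,*
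$$ISE(h)=\{1+o_P(1)\}\{M(h)+A(h)\},\tag{3.1}$$
$$CV(h)-T=M(h)-G(h)+o_P\{M(h)+G(h)\}.\tag{3.2}$$
*Moreover, $\inf_{h>0}ISE(h)/M^*\to1$ in probability.*

Now let $\hat h$ minimise $CV$ over $[\underline h,\infty)$, where $n^{-2}\le\underline h=o(n^{-1/5})$ is deterministic. Put
$$\Lambda=\sup_{h\ge\underline h}G(h)/V(h).$$

**Theorem 3.2.** *Assume the conditions of Theorem 3.1, and fix $\epsilon>0$.*

*(i) If $\mathbb P(\Lambda\le1-\epsilon)\to1$, then $\hat h$ is optimal. This is always the case for $\underline h=\Delta\sqrt{\log n}$.*

*(ii) If $\mathbb P(\Lambda\ge1+\epsilon)\to1$, then $\hat h$ fails.*

**Remark.** The quantity $\Lambda/R(f)$ can be computed from $\Delta$ and the fitted trend alone. Without a trend, $|S|\equiv1$. If $\Delta\asymp1/n$ and $\underline h=n^{-2}$, then $\Lambda\sim(2\sqrt2-1)R(f)n\Delta$, which recovers the classical threshold for ties.

### 3.2 Cross-validation with a smooth trend

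For a critical point $c$ of $g$ whose Hessian has signature $\sigma_c$, let
$$b_c=|\det\nabla^2g(c)|^{-1/2}e^{\iota\pi\sigma_c/4}.$$
Define
$$U_N(\tau)=\sum_{k\ge1}k^{-N}u(k\tau),\qquad \vartheta_N=\frac{\sqrt\pi}{2\max_{\tau>0}\tau U_N(\tau)}.$$

**Theorem 3.3.** *Let $N\le3$ and $\underline h=(\log n)/m$. In addition to the conditions of Theorem 3.1, assume (T2) and (C1).*

*(i) If $n\Delta^{N+1}\to0$, then $\hat h$ is optimal. If $n\Delta^{N+1}\to\infty$ and $\sum_cb_c\ne0$, then $\hat h$ fails.*

*(ii) Suppose that $g$ has exactly one critical point $c$, and that*
$$\frac{R(f)\,n\Delta^{N+1}}{|\det\nabla^2g(c)|}\to\vartheta\in[0,\infty].$$
*Then $\hat h$ is optimal if $\vartheta<\vartheta_N$, and it fails if $\vartheta>\vartheta_N$.*

*(iii) In the setting of (ii), if $\vartheta_N<\vartheta<\infty$, then $\hat h$ and $ISE(\hat h)$ have exact orders $\Delta$ and $n^{-N/(N+1)}$ in probability. If $\vartheta=\infty$ and $N\in\{2,3\}$, then $\hat h=o_P(\Delta)$ and*
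$$ISE(\hat h)=\{1+o_P(1)\}\,\frac{2\zeta(N)R(f)\Delta^N}{|\det\nabla^2g(c)|},$$
*where $\zeta$ is the Riemann zeta function.*

**Remark.** In the plane, $b_c$ is positive at a saddle and purely imaginary at an extremum. Hence $\sum_cb_c\neq0$ whenever $g$ has a saddle, as well as when it has a single critical point.

The lower limit on the search cannot simply be dropped. Take $n_1=n_2=m$, $\Delta=1/m$, and the known trend $g(s)=s_1+s_2$. Then $S(k/\Delta)=1$ for every $k$. The search over $h\ge n^{-2}$ fails, although $n\Delta^3\to0$. The last theorem excludes such resonances for generic fitted trends.

**Theorem 3.4.** *Let $N=2$. In addition to the conditions of Theorem 3.3, assume (C2), (L) and $\Delta\le n^{-1/4-\epsilon}$ for some $\epsilon>0$. Then, with probability tending to one, $CV$ attains its minimum over $(0,\infty)$. All conclusions of Theorem 3.3 hold for this unrestricted minimiser.*

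## 4 Some further discussion

(1) Under (R), a window $[an^{-1/5},bn^{-1/5}]$ of the kind used in the theory of Jiang et al. (2020) lies above the ripple. The difficulty arises with the wide intervals used in computation. Theorem 3.2(i) gives a remedy that requires no knowledge of the trend's geometry: stop the search at $\Delta\sqrt{\log n}$.

(2) The role of critical points is already visible for fixed $\Delta$ and known $g$. Let $p$ be the density of $g$ evaluated at a uniform point of the cube, and let $f_\Delta$ be $f$ convolved with the uniform density on $[-\Delta/2,\Delta/2]$. Since $\mathbb P(Y_i=j\Delta)=\Delta f_\Delta\{j\Delta-g(s_i)\}$, the average law of the residuals converges to the law with density
$$f_\Delta(x)\,\Delta\sum_jp(j\Delta-x).$$
In the plane, $p$ has jumps at extreme values and logarithmic poles at saddle values (Van Hove 1953). These singularities are repeated with period $\Delta$.

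A multimodal residual estimate with a very small CV bandwidth, such as that reported for soil carbon by Jiang et al. (2020), should therefore be compared with the recording unit. We have not reanalysed those data.

(3) The theorems do not cover adaptive bandwidths, fixed $\Delta$, or the boundary case $\vartheta=\vartheta_N$. Assumption (T1) allows series estimators of very smooth trends, but excludes local linear smoothing at its usual bandwidth.

## 5 Numerical size of the threshold

Evaluating the series gives $\vartheta_1\approx0.90$, $\vartheta_2\approx0.96$ and $\vartheta_3\approx0.98$.

Take normal errors with standard deviation $\sigma$ on a square lattice. Let $g(s)=2\sigma|s-(\frac12,\frac12)|^2$, which rises by $\sigma$ from the centre to a corner. The asymptotic formulas give the following critical values of $\Delta/\sigma$. They are not simulation results.

| Lattice | No trend | Trend removed |
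|---|---|---|
| $100\times100$ | $1.9\times10^{-4}$ | $0.18$ |
| $1000\times1000$ | $1.9\times10^{-6}$ | $0.038$ |

## Appendix A: Spatial dependence and assumptions

Let $\phi$ be the characteristic function of $f$. Let $\alpha(\mathcal S,\mathcal S')$ be the strong mixing coefficient between the variables on two sets of sites. Smooth functions on the cube are extended to $\mathbb R^N$ by a fixed linear operator that is bounded on every $C^L$.

**(D)** $EX_i=0$, $E|X_i|^3<\infty$ and $|\phi(t)|\le C(1+|t|)^{-6}$. Also $\mathbb P(|X_i-X_j|\le x)\le Cx$ for all $i\ne j$ and $x>0$.

**(M)** For some $k_0$ and every $\mu>0$, $\alpha(\mathcal S,\mathcal S')\le C_\mu(|\mathcal S|+|\mathcal S'|)^{k_0}\operatorname{dist}(\mathcal S,\mathcal S')^{-\mu}$.

**(R)** $n^{-2}\le\Delta\le n^{-1/5}/\log n$.

**(T1)** There are deterministic classes $\mathcal G_n$ such that $\mathbb P(\hat g\in\mathcal G_n)\to1$ and $\rho_n:=\sup_{\gamma\in\mathcal G_n}\|\gamma-g\|_\infty=o(n^{-2/5})$. For some $0<a<1/5$, the class $\mathcal G_n$ contains an $n^{-4}$-net, in the supremum norm, with at most $\exp(n^a)$ elements.

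**(T2)** The functions $g$ and $\hat g$ are $C^\infty$, and $\mathbb P(\|\hat g-g\|_{C^L}>\epsilon)=O(n^{-3/4})$ for every $L$ and $\epsilon>0$.

**(C1)** On the cube, and on each of its closed faces of positive dimension, the critical points of the restriction of $g$ are nondegenerate and lie in the relative interior.

**(C2)** Here $N=2$, and subscripts on $g$ denote partial derivatives. At each point of the square, after a suitable rotation of coordinates, $g_{11}\ne0$ and $|\kappa|+|\mathcal D\kappa|+|\mathcal D^2\kappa|>0$, where
$$\kappa=\frac{\det\nabla^2g}{g_{11}},\qquad \mathcal D=\partial_2-\frac{g_{12}}{g_{11}}\,\partial_1 .$$

**(L)** $X_i=X_i'+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with a fixed density and independent of $\{X_i'\}$. Moreover, $\hat g(s)=\sum_lw_l(s)Y_l$, with deterministic weights that reproduce affine functions and satisfy $\sup_{l,s}|w_l(s)|\le n^{-1+o(1)}$.

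**Remarks.** (i) Conditions (D) and (M) hold, after centring, for the Gaussian mixture fields simulated by Jiang et al. (2020).

(ii) Conditions (C1) and (C2) hold on an open dense set of smooth trends, by Thom's transversality theorem. The jets excluded by (C2) have codimension three. That condition allows $\nabla g$ to have folds and cusps, and it holds whenever the Hessian is everywhere nonsingular.

(iii) Least squares on a fixed finite-dimensional space of smooth functions, containing $g$ and the affine functions, satisfies (T1), (T2) and the condition on the weights in (L). Indeed, the Fourier series of the rounding error gives $EY_i-g(s_i)=O(\Delta^7)$. By (M), the fitted coefficients then have mean squared error $O(1/n)$.

The same conditions hold for any real analytic $g$ fitted by polynomials of degree $\lceil\log^2n\rceil$. In that case the approximation error is smaller than any power of $1/n$, and the relevant norms on the polynomial space are equivalent up to powers of $\log n$.

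## Appendix B: Technical proofs

The letters $c$ and $C$ denote positive constants, except where $c$ indexes critical points. We use three standard results.

* **Freedman's inequality** (Freedman 1975). A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, reaches absolute value $x$ with probability at most $2\exp\{-x^2/(2v+2bx)\}$.
* **Stationary phase** (Hörmander 1983, Section 7.7). Let $\chi$ be smooth with compact support. The integral $\int\chi\,\mathbf e(\lambda\gamma)$ decays faster than any power of $\lambda$ if $\nabla\gamma\ne0$ on the support. If there is a single nondegenerate critical point $c$, the integral equals $\lambda^{-N/2}b_c\chi(c)\mathbf e\{\lambda\gamma(c)\}+O(\lambda^{-N/2-1})$, with $b_c$ computed from $\gamma$. The bounds are uniform over families that are uniformly smooth and uniformly nondegenerate.
* **Van der Corput's lemma** (Stein 1993, Chapter VIII). If $|\Phi^{(k)}|\ge x$ on an interval, where $k\ge2$, then $|\int\chi\,\mathbf e(\Phi)|\le C_kx^{-1/k}(\|\chi\|_\infty+\|\chi'\|_1)$ on that interval.

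### B1 Some useful lemmas and their proofs

When a deterministic $\gamma\in\mathcal G_n$ replaces $\hat g$, we keep the notation $Z_i$, $\hat f_h$, $S$ and $A$. Write $g_i=g(s_i)$, $\gamma_i=\gamma(s_i)$, $\omega=2\pi/\Delta$ and $x_k=h\omega|k|$. We repeatedly use
$$\sum_{k\ne0}e^{-cx_k^2}\le C\Delta/h\le Cn\Delta V(h).\tag{B.1}$$
Since $|S|\le1$, we also have $G(h)/V(h)\le Cnh\exp(-2\pi^2h^2/\Delta^2)$ for $h\ge\Delta$. Hence
$$\sup_{h\ge\Delta\sqrt{\log n}}G(h)/V(h)\to0.\tag{B.2}$$

**Lemma B.1.** *Assume (D), (R) and (T1), and let $\mu_h=E\hat f_h-K_h*f$. Uniformly in $\gamma\in\mathcal G_n$ and $h>0$,*
$$\|\mu_h\|^2=\{1+o(1)\}A(h)+o\{V(h)+n^{-4/5}\}.$$

**Proof.** The density $f_\Delta$ of Section 4 has characteristic function $\phi_\Delta(v)=\phi(v)\sin(v\Delta/2)/(v\Delta/2)$. Poisson summation, as in Widrow (1956), gives
$$Ee^{\iota tZ_i}=\sum_{k\in\mathbb Z}\phi_\Delta(t-\omega k)\,e^{\iota(t-\omega k)(g_i-\gamma_i)}\,e^{-\iota\omega k\gamma_i}.$$
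Write $t=\omega k+v$ with $|v|\le\omega/2$. Put $\eta=\rho_n+\Delta^2=o(n^{-2/5})$.

The terms with index other than $k$ sum to $O(\Delta^6)$. If $k\ne0$, then $\phi(t)=O(\Delta^6)$ too. Also
$$|\phi_\Delta(v)e^{\iota v(g_i-\gamma_i)}-\phi(v)|\le|\phi(v)|(v^2\Delta^2+|v|\rho_n).$$
Therefore
$$\frac1n\sum_iEe^{\iota tZ_i}-\phi(t)=1_{\{k\ne0\}}\phi(v)S(-k/\Delta)+O\{\eta(1+|v|)^{-4}\}.\tag{B.3}$$

By Plancherel's identity, $2\pi\|\mu_h\|^2$ is the integral of the squared modulus of (B.3) against $e^{-h^2t^2}$. On the $k$th interval this weight is at most $e^{-x_k^2/4}$. By (B.1), the squared remainder integrates to $O\{\eta^2(1+n\Delta V)\}=o(n^{-4/5}+V)$.

It remains to compare
$$\frac1{2\pi}\sum_{k\ne0}|S(k/\Delta)|^2\int_{|v|\le\omega/2}e^{-h^2(\omega k+v)^2}|\phi(v)|^2\,dv$$
with $A(h)=(2\pi)^{-1}\sum_{k\ne0}|S(k/\Delta)|^2e^{-x_k^2}\int|\phi|^2$.

In both expressions, the terms with $x_k>\log n$ contribute $O(e^{-(\log n)^2/8}n\Delta V)=o(V)$. The region $|v|>\Delta^{-1/2}$ contributes $O(\Delta^{11/2}n\Delta V)=o(V)$. On the remaining region,
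$$h^2(\omega k+v)^2=x_k^2+O(\Delta^{1/2}\log^2n)=x_k^2+o(1).$$
This proves the lemma. ∎

**Lemma B.2.** *Let $\theta_1,\theta_2,\dots$ be at most $n$ independent centred vectors in a Hilbert space, with $\|\theta_j\|\le4$. Suppose that $E\langle\theta_j,y\rangle^2\le\beta\|y\|^2$ for all $y$, where $\beta\ge n^{-1/2}$. For $0<\epsilon\le1$ and $\|y\|=1$, each of the events*
$$\Big|\sum_{j\ne l}\langle\theta_j,\theta_l\rangle\Big|>\epsilon n,\qquad\Big|\sum_j\langle\theta_j,y\rangle\Big|>\epsilon\sqrt n$$
*has probability at most $2\exp(-c\epsilon^2/\beta)$.*

**Proof.** The second bound follows directly from Freedman's inequality.

For the first, the partial double sums form a martingale with increments $2\langle\theta_j,\sum_{l<j}\theta_l\rangle$. Stop it when its absolute value first exceeds $\epsilon n$. Until then, $\|\sum_{l<j}\theta_l\|^2\le16n+\epsilon n\le17n$. The stopped martingale has increments at most $8\sqrt{17n}$ and total conditional variance at most $68\beta n^2$. Freedman's inequality applies again. ∎

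**Lemma B.3.** *Assume the conditions of Theorem 3.1, and let $Q(h)=\|\hat f_h-K_h*f\|^2$. Uniformly over $h\ge n^{-2}/2$,*
$$Q(h)=V(h)+A(h)+o_P\{V(h)+A(h)+n^{-4/5}\}.$$

**Proof.** Choose $a<a'<1/5$ and put $h_1=n^{-a'}$. Let $q=\lceil n^{a''}\rceil$, where $0<4Na''<a'-a$.

*Step 1: reduction to a net.* The functions $Q$, $V$ and $A$ decrease in $h$. By (B.2), $V(h_1)+A(h_1)=o(n^{-4/5})$. It therefore suffices to treat $h\le h_1$.

The functions $\sqrt Q$, $\sqrt V$ and $\sqrt A$ are Lipschitz in $h$, and in $\gamma$ for the supremum norm, with constant $Ch^{-3/2}\le Cn^3$. So it suffices to prove the assertion uniformly over a deterministic $n^{-4}$-net of pairs $(\gamma,h)$. Such a net can be chosen with at most $Cn^4\exp(n^a)$ elements.

*Step 2: elementary bounds.* For a pair in the net, put
$$\xi_i=\{K_h(\cdot-Z_i)-EK_h(\cdot-Z_i)\}/\|K_h\|.$$
Then $\|\xi_i\|\le2$ and
$$\hat f_h-K_h*f=\sqrt{V/n}\,\sum_i\xi_i+\mu_h .$$
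Each atom of $Z_i$ has mass at most $\Delta\|f\|_\infty$, and the atoms are $\Delta$ apart. Thus
$$\sup_xEK_h(x-Z_i)\le C(1+\Delta/h)\le Ch_1/h.$$
Jensen's inequality gives $\langle K_h(\cdot-Z_i),y\rangle^2\le\int K_h(x-Z_i)y(x)^2dx$. Since $\|K_h\|^2\asymp1/h$, we obtain
$$E\langle\xi_i,y\rangle^2\le Ch_1\|y\|^2,\qquad\langle\xi_i,\xi_j\rangle=e^{-(Z_i-Z_j)^2/(4h^2)}+O(h_1).\tag{B.4}$$
In particular, $\sum_i\|\xi_i\|^2=n\{1+O(h_1)\}$.

*Step 3: nearby sites.* We have $|Z_i-Z_j|\ge|X_i-X_j|-\Delta-2\rho_n$. By (B.4),
$$|\langle\xi_i,\xi_j\rangle|\le Ch_1+1\{|X_i-X_j|\le h_1\log n\}.$$
The right side does not depend on $(\gamma,h)$. By (D), its sum over $0<|i-j|_\infty\le q/2$ has expectation $O(nq^Nh_1\log n)=o(n)$.

*Step 4: the other pairs.* Fix residue classes $r,r'\in(\mathbb Z/q\mathbb Z)^N$. Choose $v\equiv r'-r$ with $|v|_\infty\le q/2$. The clusters $\{i,i+v\}\cap\mathcal I$, for $i\equiv r$, are at mutual distance at least $q/2$.

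The joint law of the $Y$-vectors on these clusters is within total variation distance $O(1/n)$ of the product of their laws. To see this, replace a cluster's vector by a dummy value if one of its $|X_i|$ exceeds $n$. The probability that any replacement occurs is $O(1/n)$. By (R), each modified vector takes at most $Cn^6$ values. Making it independent of the other clusters thus costs at most $Cn^6$ times the mixing coefficient. By (M), the sum of these costs is $O(1/n)$.

Set $\xi_i=0$ outside $\mathcal I$. Under the product law, apply Lemma B.2 to the vectors $\xi_i+\xi_{i+v}$, and separately to $\xi_i-\xi_{i+v}$. Take $\beta=Ch_1$ and $\epsilon=q^{-2N}/\log n$. By polarization,
$$\Big|\sum_{\substack{i,j\equiv r\\ i\ne j}}\langle\xi_i,\xi_{j+v}\rangle\Big|\le\epsilon n$$
outside an event of probability $4\exp(-cn^{a'}q^{-4N}/\log^2n)$. The same lemma gives $|\sum_{i\equiv r}\langle\xi_i,\mu_h\rangle|\le\epsilon\sqrt n\,\|\mu_h\|$ with the same probability bound.

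By the choice of $q$, these bounds permit a union bound over the net under the product law. We then return to the true law and sum over the $q^{2N}=o(n)$ pairs of classes. The omitted terms $i=j$ are covered by Steps 2 and 3. Hence, uniformly over the net,
$$\Big\|\sum_i\xi_i\Big\|^2=n\{1+o_P(1)\},\qquad\Big\langle\sum_i\xi_i,\mu_h\Big\rangle=o_P(\sqrt n)\|\mu_h\|.$$
Thus $Q=V+\|\mu_h\|^2+o_P(V+\|\mu_h\|^2)$, and Lemma B.1 completes the proof. ∎

**Lemma B.4.** *Let $g$ be smooth and satisfy (C1). There are $c_0>0$ and a $C^L$ neighbourhood of $g$ such that, uniformly for $\gamma$ in that neighbourhood and $1\le\lambda\le c_0m$,*
$$\frac1n\sum_i\mathbf e\{\lambda\gamma(s_i)\}=\lambda^{-N/2}\sum_cb_c\,\mathbf e\{\lambda\gamma(c)\}+O(\lambda^{-(N+1)/2}).$$
*Here $c$ and $b_c$ refer to the critical points of $\gamma$.*

**Proof.** We insert a smooth amplitude $\chi(s_i)$ on the left and factors $\chi(c)$ on the right, and use induction on $N$. For $N=0$ we need only the trivial bound $O(1)$. A partition of unity reduces the claim to two cases.

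Suppose first that $\chi$ is supported near an interior critical point. Poisson summation turns the average into
$$\sum_{j\in\mathbb Z^N}\int\chi(s)\,\mathbf e\Big\{\lambda\gamma(s)-\sum_kn_kj_ks_k\Big\}ds .$$
If $c_0$ is small, the phase has gradient of size at least $m|j|/2$ for $j\ne0$. Those terms sum to $O(m^{-N-1})$. Stationary phase applies to the term $j=0$.

Suppose next that some partial derivative, say $\partial_1\gamma$, is bounded away from zero near the support of $\chi$. Put $F=\mathbf e(\lambda\gamma)$, and let $e_1$ be the first coordinate vector. Then
$$F(s)-F(s-e_1/n_1)=(\lambda/n_1)\,\beta(s)F(s).$$
For small $c_0$, the function $\beta$ is bounded away from zero there and has uniformly bounded derivatives.

Sum by parts in $i_1$. The average becomes $\lambda^{-1}$ times a sum of three terms: an average over each of the faces $s_1=0$ and $s_1=1$, and an average over the cube. All three have uniformly smooth amplitudes. The face averages are $O(\lambda^{-(N-1)/2})$ by induction. Repeating the step $N$ times on the average over the cube gives $O(\lambda^{-(N+1)/2})$. ∎

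The final lemma treats frequencies at which the lattice sum is no longer close to an integral. Its exponent corresponds to the classical decay rate at a cusp (Duistermaat 1974).

**Lemma B.5.** *Under the conditions of Theorem 3.4, uniformly for $c_0m\le\lambda\le n\log^3n$,*
$$E|S(\lambda)|^2\le n^{-3/4+o(1)}.$$

**Proof.** Put $\ell=c_1m/\lambda$, with $c_1$ small, and $J=m\ell$. Cover the unit square by disjoint squares $\mathcal B$ of side $\ell$. Let $\Sigma_{\mathcal B}=\sum_{s_i\in\mathcal B}\mathbf e\{\lambda\hat g(s_i)\}$.

*Step 1: distant squares are nearly uncorrelated.* Conditionally on $\{X_i'\}$, the $Y_l$ are independent. We claim that, for $|t|\le n^{o(1)}$,
$$|E(e^{\iota tY_l}\mid X')|\le\exp\{-c\min(t^2,1)\}.$$
For small $|t|$, let $Y_l'$ be a conditionally independent copy of $Y_l$. One minus the squared modulus equals $E\{1-\cos t(Y_l-Y_l')\mid X'\}$. This is at least $ct^2$, because $Y_l-Y_l'$ is within $\Delta$ of a difference of two independent copies of $\varepsilon_l$. For the remaining $t$, the modulus is at most $|Ee^{\iota t\varepsilon_l}|+|t|\Delta\le1-c$. This proves the claim.

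For sites $s$ and $s'$, put $t_l=2\pi\lambda\{w_l(s)-w_l(s')\}$. By (L), $|t_l|\le n^{o(1)}$ and $\sum_lt_ls_l=2\pi\lambda(s-s')$. The Cauchy–Schwarz inequality gives $\sum_lt_l^2\ge c\lambda^2|s-s'|^2/n$. Consequently,
$$\big|E\,\mathbf e[\lambda\{\hat g(s)-\hat g(s')\}]\big|\le\exp\{-n^{-o(1)}|s-s'|^2/\ell^2\}.$$
Fix $\epsilon'>0$. Pairs of squares more than $n^{\epsilon'}\ell$ apart contribute $o(1)$ in total to $E|nS|^2$. Each square has $O(n^{2\epsilon'})$ nearer squares. Thus
$$E|nS(\lambda)|^2\le Cn^{2\epsilon'}E\sum_{\mathcal B}|\Sigma_{\mathcal B}|^2+o(1).$$

We will show that, whenever $\gamma=\hat g$ lies in a fixed small $C^L$ neighbourhood of $g$,
$$\sum_{\mathcal B}|\Sigma_{\mathcal B}|^2\le Cm^{5/2}\log^4n.\tag{B.5}$$
By (T2), the complementary event contributes $O(n^{5/4})=O(m^{5/2})$ to the expectation. Since $\epsilon'$ is arbitrary, (B.5) implies the lemma.

If $J<1$, each square contains $O(1)$ sites and (B.5) is immediate. Assume from now on that $J\ge1$.

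*Step 2: the sum over one square.* By (C2) and compactness, finitely many open patches cover the unit square with the following property. On each patch, in rotated coordinates, $|\gamma_{11}|\ge c$ and $|\mathcal D^j\kappa|\ge c$ for one $j\in\{0,1,2\}$. Here $\kappa$ and $\mathcal D$ are formed from $\gamma$.

Let $s_0$ be the centre of $\mathcal B$. Let $\chi$ be a smooth function equal to one for $|y|\le1$ and to zero for $|y|\ge2$. The Fourier transform of the indicator of a lattice rectangle has $L^1$ norm $O(\log^2n)$. Hence
$$|\Sigma_{\mathcal B}|\le C\log^2n\,\sup_\theta\Big|\sum_{i\in\mathbb Z^2}\chi\{(s_i-s_0)/\ell\}\,\mathbf e\{\lambda\gamma(s_i)+\theta\cdot i\}\Big|.$$
Put $\nu=\lambda\ell^2=c_1J$ and
$$\Gamma(y)=\ell^{-2}\{\gamma(s_0+\ell y)-\gamma(s_0)-\ell\nabla\gamma(s_0)\cdot y\}.$$
By Poisson summation, the modulus of the last sum is at most
$$n\ell^2\sum_z\Big|\int\chi(y)\,\mathbf e[\nu\{\Gamma(y)+z\cdot y\}]\,dy\Big|,$$
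where $z$ ranges over a translated lattice with spacings $n_k/(c_1m)\ge1$. The derivatives of $\Gamma$ are uniformly bounded. So the integrals with $|z|>C_1$ sum to $O(\nu^{-3})$, for a constant $C_1$ depending only on $g$. Only $O(1)$ integrals remain.

Choose $C_2$ large. Then choose $c_1$ so small that the disc $\mathcal B^*$ with centre $s_0$ and radius $C_2\ell$ lies in one patch, and use that patch's coordinates. For $|z|\le C_1$ and $|y_2|\le2$, the phase has exactly one critical point in $y_1$ within the rescaled disc. Let $\Phi(y_2)$ be the critical value. Stationary phase in $y_1$ reduces the integral to
$$\nu^{-1/2}\int\chi_1(y_2)\,\mathbf e\{\nu\Phi(y_2)\}\,dy_2+O(\nu^{-3/2}),$$
where $\chi_1$ is bounded in $C^1$ and supported in $[-2,2]$.

Implicit differentiation gives $\Phi''=\kappa$ and $\Phi^{(2+j)}=\ell^j\mathcal D^j\kappa$, evaluated along the critical curve. Put $d_{\mathcal B}=\min_{\mathcal B^*}|\det\nabla^2\gamma|$. The trivial bound, and van der Corput's lemma with $k=2+j$ and with $k=2$, bound the last integral by
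$$C\min\{1,\ \ell^{-1}\lambda^{-1/4},\ (\nu d_{\mathcal B})^{-1/2}\}.$$
Since $n\ell^2\asymp J^2$ and $J\ell^{-2}\asymp\lambda$, we obtain
$$|\Sigma_{\mathcal B}|^2\le C(\log^4n)\,J^2\min\{J,\ \lambda^{1/2},\ d_{\mathcal B}^{-1}\}.\tag{B.6}$$

*Step 3: summation over the squares.* In the local coordinates $(\partial_1\gamma,s_2)$, the operator $\mathcal D$ is differentiation with respect to $s_2$. A function whose $j$th derivative is bounded away from zero on a bounded interval, where $j\le2$, has modulus at most $x$ on a set of length $O(x^{1/2})$. Thus $\{|\det\nabla^2\gamma|\le x\}$ has area $O(x^{1/2})$.

A square with $d_{\mathcal B}\le m^{-1/2}$ lies in this set for $x=m^{-1/2}+C\ell$. There are therefore $O\{\ell^{-2}(m^{-1/4}+\ell^{1/2})\}$ such squares. Also,
$$\min(J,\lambda^{1/2})\le(J\lambda)^{1/3}\le m^{2/3},\qquad(\lambda\ell)^{1/2}\le m^{1/2}.$$
Summing (B.6), and using $\ell^{-2}J^2=m^2$, gives
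$$\sum_{\mathcal B}|\Sigma_{\mathcal B}|^2\le C(\log^4n)\,m^2\,(m^{1/2}+m^{2/3-1/4}+m^{1/2}).$$
This is (B.5). ∎

### B2 Proofs of the main results

**Proof of Theorem 3.1.** Let $D(t)=n^{-1}\sum_ie^{\iota tZ_i}-\phi(t)$. Let $D_0$ be the same function with $g$ in place of $\hat g$.

With probability tending to one, $|D(t)|\le|D_0(t)|+|t|\rho_n$ for all $t$. By (M), $D_0(t)$ has variance $O(1/n)$, uniformly in $t$. By (B.3) with $\gamma=g$ and $\rho_n=0$, we have $|ED_0(t)|\le C\Delta^2$ for $|t|\le\pi/\Delta$. Together with (D), these facts give
$$\int(1+t^2)|\phi(t)||D(t)|\,dt=O_P(n^{-1/2}+\rho_n+\Delta^2)=o_P(n^{-2/5}).\tag{B.7}$$

Put $\psi(t)=e^{-h^2t^2/2}$, $I(h)=\|\hat f_h\|^2$ and $T=-R(f)-\pi^{-1}\operatorname{Re}\int\bar\phi D$. Plancherel's identity yields
$$ISE(h)=B(h)+Q(h)-\frac1\pi\operatorname{Re}\int\psi(1-\psi)\bar\phi D,$$
$$I(h)-2I(h/\sqrt2)=T+B(h)+Q(h)-2Q(h/\sqrt2)+\frac1\pi\operatorname{Re}\int(1-\psi)^2\bar\phi D.$$
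We have $1-\psi\le\min(1,h^2)(1+t^2)$ and $B(h)\asymp\min(1,h^4)$. By (B.7), both integrals are $o_P\{\sqrt{B(h)M^*}\}=o_P\{M(h)\}$. Lemma B.3 now gives (3.1).

For the Gaussian kernel,
$$CV(h)=I(h)-W(h),\qquad W(h)=\frac{2n}{n-1}\{I(h/\sqrt2)-V(h/\sqrt2)\}.\tag{B.8}$$
Also $V\le I\le2R(f)+2Q$. Replacing $n/(n-1)$ by one therefore costs $O(n^{-1})\{1+Q(h/\sqrt2)\}$. Applying Lemma B.3 at $h$ and $h/\sqrt2$ gives (3.2).

Finally, $M$ is minimised at some $h^*\asymp n^{-1/5}$, and $A(h^*)=o(M^*)$ by (B.2). For $h<n^{-2}$, we have $\sqrt{ISE(h)}\ge\sqrt{V(n^{-2})}-\|f\|\to\infty$. The last assertion follows. ∎

**Proof of Theorem 3.2.** All statements below hold with probability tending to one.

(i) By (3.2), $CV-T\ge\epsilon M/2$ throughout the search range. By (B.2), $CV(h^*)-T=\{1+o_P(1)\}M^*$. Thus $V(\hat h)\le CM^*$, and so $\hat h\ge cn^{-1/5}$.

By (B.2), $G$ and $A$ are negligible at $\hat h$. Then (3.2) gives $M(\hat h)/M^*\to1$, and (3.1) gives optimality. If $\underline h=\Delta\sqrt{\log n}$, then $\Lambda\to0$ by (B.2).

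(ii) Some $h\ge\underline h$ satisfies $G(h)\ge(1+\epsilon/2)V(h)$. By (B.2), $h<\Delta\sqrt{\log n}=o(n^{-1/5})$, so $B(h)=o\{V(h)\}$. By (3.2), $CV(\hat h)\le CV(h)<T$. A second use of (3.2) forces
$$G(\hat h)\ge M(\hat h)/2.\tag{B.9}$$
Hence $\hat h<\Delta\sqrt{\log n}$. By (3.1) and (R), $ISE(\hat h)\ge cn^{-4/5}\sqrt{\log n}$. ∎

**Proof of Theorem 3.3.** Put $\tau=2\pi h/\Delta$ and $z_c=\mathbf e\{\hat g(\hat c)/\Delta\}$, where $\hat c$ is the critical point of $\hat g$ near $c$. We claim that, uniformly over $h\ge\underline h$,
$$G(h)=2R(f)\Delta^N\sum_{k\ge1}\frac{u(k\tau)}{k^N}\Big\{\Big|\sum_cb_cz_c^k\Big|^2+o_P(1)\Big\}+o_P\{V(h)\},\tag{B.10}$$
with the $o_P(1)$ term uniform in $k$. The same formula holds for $A$, with $e^{-k^2\tau^2}$ in place of $u(k\tau)$.

For $k\le c_0m\Delta$, the terms agree by Lemma B.4 and (T2). For larger $k$, we have $k\tau\ge2\pi c_0\log n$. By (B.1), these terms contribute $o(V)$ on both sides. This proves (B.10).

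Note that $1/V(h)=n\Delta\tau/\sqrt\pi$. The function $\tau U_N(\tau)$ is bounded, and it tends to zero as $\tau\to0$ and as $\tau\to\infty$. Also, $\Delta/\underline h\to\infty$ whenever $n\Delta^{N+1}$ is bounded away from zero. In that case every fixed $\tau$ eventually belongs to the search range.

(i) By (B.10), $\Lambda=O_P(n\Delta^{N+1})+o_P(1)$, which gives the first assertion.

For the second, we use an elementary power sum argument of Turán's type. If there are $p$ critical points, write
$$\prod_c(1-z/z_c)=1+\sum_{k=1}^pa_kz^k,\qquad\sum_k|a_k|\le2^p.$$
Evaluate at $z=z_c$, multiply by $b_c$ and sum over $c$. This gives
$$\max_{1\le k\le p}\Big|\sum_cb_cz_c^k\Big|\ge2^{-p}\Big|\sum_cb_c\Big|.$$
Taking $\tau=1$ in (B.10) shows that $\Lambda\to\infty$ in probability. Apply Theorem 3.2.

(ii) Now $|b_cz_c^k|^2=|\det\nabla^2g(c)|^{-1}$. By (B.10), $\Lambda\to\vartheta/\vartheta_N$ in probability, and Theorem 3.2 applies again.

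(iii) Let $\hat\tau=2\pi\hat h/\Delta$. If $\vartheta_N<\vartheta<\infty$, then (B.9) and (B.10) bound $\hat\tau U_N(\hat\tau)$ away from zero. So $\hat\tau$ stays in a compact subset of $(0,\infty)$ with probability tending to one. There $V\asymp A\asymp\Delta^N$ and $B=O(\Delta^4)$, and (3.1) gives the stated order.

If $\vartheta=\infty$ and $N\in\{2,3\}$, put $A_0=2\zeta(N)R(f)\Delta^N/|\det\nabla^2g(c)|$. By (3.2) and (B.10), uniformly over the search range,
$$CV(h)-T=\{1+o_P(1)\}M(h)-A_0U_N(\tau)/\zeta(N)+o_P(A_0).$$
For each fixed $\tau$, $M(h)=o(A_0)$. The function $U_N$ is continuous and strictly decreasing, with $U_N(0)=\zeta(N)$. Hence $\hat\tau\to0$ in probability and $M(\hat h)=o_P(A_0)$. The analogue of (B.10) for $A$ gives $A(\hat h)/A_0\to1$ in probability, and (3.1) completes the proof. ∎

**Proof of Theorem 3.4.** Put $h_0=1/(n\log n)$. We first extend (B.10) to all $h\ge h_0$. Only the terms with $k>c_0m\Delta$ need attention. We use $\tau u(k\tau)\le C/k$.

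The terms with $c_0m<k/\Delta\le n\log^3n$ contribute at most
$$Cn\Delta\sum_kk^{-1}|S(k/\Delta)|^2$$
to $\sup_hG(h)/V(h)$, where the sum is over those $k$. By Lemma B.5, its expectation is at most $n^{1/4+o(1)}\Delta\to0$.

For $k/\Delta>n\log^3n$, we have $k\tau\ge2\pi\log^2n$. These terms are $o(V)$ by (B.1).

On the right side of (B.10), the terms with $k>c_0m\Delta$, divided by $V$, total
$$O_P\Big(n\Delta^3\sum_{k>c_0m\Delta}k^{-3}\Big)=O_P(\Delta).$$
Since $e^{-x^2}\le u(x)$, the same bounds apply to $A$. The proof of Theorem 3.3 therefore holds with $\underline h=h_0$.

It remains to exclude $h<h_0$. We have $V(h_0)\asymp\log n$, and (B.10) gives $A(h_0/\sqrt2)\le G(h_0)=o_P\{V(h_0)\}$. By (3.1), $I(h_0/\sqrt2)=\{1+o_P(1)\}V(h_0/\sqrt2)$. Then (B.8) gives $W(h_0)=o_P\{V(h_0)\}$.

The ratio $W(h)/V(h)$ is a constant multiple of $\sum_{i\ne j}K\{(Z_i-Z_j)/h\}$, so it is nondecreasing in $h$. Also $I\ge V$. Therefore, with probability tending to one,
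$$CV(h)\ge V(h)\{1-W(h_0)/V(h_0)\}>0\qquad\text{for all }h\le h_0 .$$
On the other hand, $CV(h^*)\to-R(f)<0$ in probability. Hence the minimum over $(0,\infty)$ is attained in $[h_0,\infty)$ with probability tending to one. ∎
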